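# Contraction of the gamma dictionary by a Laplace convolution with an arbitrary kernel

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how strongly the Laplace convolution $Qf=g*f$ on a fixed interval $[0,T]$ contracts a dictionary of $p$ functions $z^le^{-bz}$. The kernel $g$ may be any integrable function for which $Q$ is injective.

Let $\mathbf\Phi$ and $\mathbf A$ be the Gram matrices of the dictionary and of its image. We find all eigenvalues of $\mathbf\Phi^{-1}\mathbf A$ up to factors $e^{o(p)}$. The exponentially small eigenvalues correspond, one for one and by an explicit formula, to zeros of the Laplace transform of $g$. The decay of the transform plays no role. It follows that $\mathbf A\ge 6^{-p}\mathbf\Phi$ for every kernel and all large $p$. The best constant is $5.995\ldots$, and it is attained by $g(t)=t^{-1/2}\cos(1/t)$ and by some probability densities.

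The same method gives, for every kernel, the exact exponent of the minimax risk over classes of analytic functions, together with an adaptive estimator. The rate is always polynomial, and we compute its worst-case exponent. This is a sharp quantitative form of the Titchmarsh convolution theorem for analytic functions.

**AMS Subject Classification:** Primary 62G05. Secondary 45D05, 44A35.

## 1 Introduction

This paper deals with recovery of a function $f\in L^2(0,T)$ from

$$
y=Qf+\sqrt\epsilon\,\eta,\qquad (Qf)(x)=\int_0^x g(x-t)f(t)\,dt,\quad 0\le x\le T, \tag{1.1}
$$

where the kernel $g$ is known, $T$ is fixed and $\eta$ is Gaussian white noise. Pensky [13] proposed to solve ill-posed problems by expanding $f$ over a large dictionary. For equation (1.1) she used the gamma dictionary

$$
\varphi_j(z)=c_j\,z^{l_j}e^{-b_jz},\qquad j=1,\dots,p, \tag{1.2}
$$

with normalizing constants $c_j$.

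Her starting point is that $Q$ contracts a dictionary. The matrix $\mathbf A=(\langle Q\varphi_j,Q\varphi_k\rangle)$ can be much smaller than $\mathbf\Phi=(\langle\varphi_j,\varphi_k\rangle)$, possibly by an exponential factor. She avoids $\mathbf A$ by solving $Q^*\psi_j=\varphi_j$ and treats $\|\psi_j\|_2$ as the price of $\varphi_j$. The follow-up papers [1, 11] develop this approach for matrix models.

For (1.1), the contraction cannot be avoided in this way. If $g\in L^2(0,T)$, then

$$
|(Q^*\psi)(z)|\le\|g\|_2\,\|\psi\|_{L^2(z,T)}\to0\quad\text{as } z\to T,
$$

whereas $\varphi_j(T)\neq0$. So the exact inverse images do not exist, contrary to a statement in Section 9.2 of the arXiv version of [13].

Inverse images do exist relative to the span $\mathcal L$ of the dictionary. For $\varphi\in\mathcal L$, take the function $\psi\in Q\mathcal L$ such that $\langle Qu,\psi\rangle=\langle u,\varphi\rangle$ for all $u\in\mathcal L$. Let

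$$
\lambda_1\le\dots\le\lambda_p\quad\text{be the eigenvalues of }\mathbf\Phi^{-1}\mathbf A. \tag{1.3}
$$

The singular values of the map $\varphi\mapsto\psi$ are $\lambda_r^{-1/2}$. Thus the numbers (1.3) govern both the contraction and the prices. The largest price, $\lambda_1^{-1/2}$, is the sieve measure of ill-posedness of [4]. We ask how small these eigenvalues can be when nothing is assumed about the kernel, and which feature of the kernel determines them.

Earlier results concern regular kernels. Abramovich, Pensky and Rozenholc [2] and Comte, Cuenod, Pensky and Rozenholc [7] obtain convergence rates when $g$ is smooth, vanishes at the origin to a finite order, and has a Laplace transform without zeros in the right half-plane. The analogue of $\lambda_1^{-1}$ in [7] then grows polynomially. Singular values of $Q$ have likewise been studied under regularity conditions at the origin [9, 10]. For a general kernel, the theorem of Titchmarsh [16] gives uniqueness but no rate.

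The objective of this paper is to treat all kernels at once. We show that, on the exponential scale, the whole spectrum (1.3) is an explicit function of the zeros of the Laplace transform of $g$. This yields a sharp bound on the contraction whose exponent depends neither on $g$ nor on $T$. It also yields the exact minimax exponent for analytic $f$. The resulting ranking of kernels differs from the usual one: the kernel of the sideways heat equation causes no loss in the exponent, while a kernel whose transform decays only like $|\omega|^{-1/2}$ is as bad as any kernel can be.

Several ideas used below are classical. Solutions of homogeneous convolution equations are built from exponentials located at zeros of the transform [14]. Zeros of a symbol produce exponentially small singular values of large Toeplitz and Wiener–Hopf sections [6, 17]. In that theory the domain grows and the relevant zeros are fixed. Here the interval is fixed, and the relevant zeros move to infinity with $p$, grow in number and may cluster. Lemma 1 is a version of the minimum modulus theorems going back to [3]. The reduction of a risk to a modulus of continuity follows [8], and our estimator is a form of the discrepancy principle.

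Section 2 fixes notations and assumptions, and Section 3 explains the role of the zeros. Section 4 states the main theorem. Sections 5 and 6 treat estimation in the white noise and observational models. Section 7 gives examples and Section 8 discusses the scope of the results. Proofs are in Section 9.

## 2 Notations and assumptions

- $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms on $[0,T]$, and $D$ denotes differentiation.
- $\mathcal P_k$ is the space of polynomials of degree less than $k$, with $\mathcal P_0=\{0\}$.
- $\ell_0,\ell_1,\dots$ are the orthonormal Legendre polynomials on $[0,T]$.
- $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. Square roots and $\operatorname{arsinh}$ take principal values.

We assume throughout that the real kernel $g$ satisfies the following condition.

**(G)** For some $\sigma_0\ge0$, $C_g=\int_0^\infty e^{-\sigma_0t}|g(t)|\,dt<\infty$. Also, $\int_0^t|g|>0$ for every $t>0$.

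Values of $g$ beyond $T$ do not affect $Q$, so the first part only requires $g\in L^1(0,T)$. By [16], the second part is equivalent to injectivity of $Q$. Put

$$
G(s)=\int_0^\infty e^{-st}g(t)\,dt ,
$$

and let $\mathcal Z$ be the collection of zeros of $G$ with $\operatorname{Re}s\ge\sigma_0+1$, repeated according to multiplicity.

For each $p$ we consider a dictionary (1.2) with integer $l_j\ge0$ and real $b_j\ge0$, subject to the next condition.

**(D)** The pairs $(l_j,b_j)$ are distinct. If $(l,b)$ is one of them and $l\geq 1$, then so is $(l-1,b)$. Moreover, $\sum_{j}b_j=o(p^2)$.

Condition (D) holds for monomials, for pure exponentials with bounded rates, and for the dictionary that spans the first $p$ Laguerre functions. It also holds for the grid $0\le l\le p_1$, $b\in\{0.1,\dots,0.1p_2\}$ of [13] whenever $p_1\to\infty$. No separation of the rates $b_j$ is needed.

## 3 Zeros of the Laplace transform as a source of contraction

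Let $e_s(t)=e^{s(t-T)}$. For $\operatorname{Re}s\ge\sigma_0$,

$$
Qe_s=G(s)e_s-\chi_s,\qquad \chi_s(x)=e^{-Ts}\int_x^\infty g(t)e^{-s(t-x)}dt,\qquad \|\chi_s\|_\infty\le Ce^{-T\operatorname{Re}s}. \tag{3.1}
$$

Hence $Q$ nearly annihilates $e_s$ when $s$ is a zero of $G$ with a large real part.

This affects the dictionary only if the dictionary can approximate $e_s$. We show in Lemma 2 that the error of approximation of $e_s$ from $\mathcal P_k$ is about $e^{-\rho(k,s)}$, where, with $z=Ts/2$,

$$
\rho(k,s)=\int_0^k\operatorname{Re}\operatorname{arsinh}\frac uz\,du=\operatorname{Re}\Big[z-\sqrt{k^2+z^2}+k\operatorname{arsinh}\frac kz\Big]. \tag{3.2}
$$

We therefore attach to a zero $s$ the number

$$
\Gamma_p(s)=\min\{T\operatorname{Re}s,\ \rho(p,s)\}.
$$

For $w\in\mathbb C_+$ one has $0<\operatorname{Re}\operatorname{arsinh}w\le\operatorname{arsinh}|w|\le|w|$. Consequently, for $k>0$,

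$$
0<\rho(k,s)\le\min\{\rho(k,\operatorname{Re}s),\ k^2/(T|s|)\}. \tag{3.3}
$$

On the positive axis, $Ts$ increases and $\rho(p,s)$ decreases. Substituting $z=p/\sinh a$ in (3.2) shows that they are equal when $a\sinh a=1+\cosh a$. Define $a_*$ and $c_*$ by

$$
a_*\tanh(a_*/2)=1,\qquad a_*=1.5434\ldots,\qquad c_*=\frac{2}{\sinh a_*}=0.89548\ldots
$$

Then

$$
\max_{s\in\mathbb C_+}\Gamma_p(s)=\Gamma_p(c_*p/T)=c_*\,p. \tag{3.4}
$$

Zeros with a small real part give little contraction, and very distant zeros give exponentials that the dictionary cannot resolve. The next section shows that there is no other source of exponential contraction.

## 4 Eigenvalues of the contracted dictionary

By (3.3), the values $\Gamma_p(s)$, $s\in\mathcal Z$, can be arranged in a nonincreasing sequence $\Gamma_{p,1}\ge\Gamma_{p,2}\ge\cdots$. If $\mathcal Z$ has fewer than $r$ elements, put $\Gamma_{p,r}=0$.

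**Theorem 1.** *Let Assumptions (G) and (D) hold. Then, as $p\to\infty$,*

$$
\max_{1\le r\le p}\ \big|\log\lambda_r+2\,\Gamma_{p,r}\big|=o(p).
$$

Two patterns of zeros describe the extreme cases.

**(Z0)** Every sector $|\arg s|\le\phi<\pi/2$ contains only finitely many points of $\mathcal Z$.

**(Z1)** There are $s_j\in\mathcal Z$ with $|s_j|\to\infty$, $\arg s_j\to0$ and $|s_{j+1}/s_j|\to1$.

**Corollary 1.** *Let Assumptions (G) and (D) hold.*

*(a) One has $\liminf\lambda_1^{1/p}\ge e^{-2c_*}=(5.995\ldots)^{-1}$. In particular, $\mathbf A\ge6^{-p}\,\mathbf\Phi$ for all large $p$.*

*(b) If (Z1) holds, then $\lambda_1^{1/p}\to e^{-2c_*}$.*

*(c) One has $\lambda_1^{1/p}\to1$ if and only if (Z0) holds.*

*(d) For each $\delta>0$, only $o(p)$ of the eigenvalues are smaller than $e^{-\delta p}$.*

**Remark 1 (Prices).** For large $p$, every function of unit norm in $\mathcal L$ has price at most $2.45^p$, whatever the kernel. On a subspace of $\mathcal L$ of dimension $p-o(p)$, the prices are at most $e^{o(p)}$.

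## 5 Minimax recovery of analytic functions

For $a,M>0$, consider the class of real functions

$$
\mathcal F(a,M)=\{f:\ |\langle f,\ell_k\rangle|\le Me^{-ak},\ k\ge0\}.
$$

Its members are analytic inside the ellipse with foci $0$ and $T$ and major semi-axis $(T/2)\cosh a$. Conversely, a function analytic in a larger ellipse belongs to $\mathcal F(a,M)$ for some $M$. Denote

$$
R_\epsilon=\inf_{\tilde f}\sup_{f\in\mathcal F(a,M)}\mathbb E\|\tilde f-f\|_2^2,\qquad m=\log(1/\sqrt\epsilon).
$$

The counterpart of $\Gamma_p$ is

$$
\Lambda_m(s)=\min\Big\{T\operatorname{Re}s,\ \min_{0\le k\le m/a}\big[m-ak+\rho(k,s)\big]\Big\},\qquad \Lambda_m=\max_{s\in\mathcal Z}\Lambda_m(s), \tag{5.1}
$$

where $k$ is real, and $\Lambda_m=0$ if $\mathcal Z$ is empty.

To construct an estimator, take the dictionary (1.2) with $b_j=0$ and $p=\lceil m^2\rceil$. Let $y_p$ be the projection of $y$ on $Q\mathcal P_p$, and put

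$$
\mathcal C=\{h\in\mathcal P_p:\ \|Qh-y_p\|_2\le m^2\sqrt\epsilon\}.
$$

Let $\hat a$ be the largest $u\in[0,m]$ for which $\mathcal C\cap\mathcal F(u,m)$ is nonempty. Let $\hat f$ be the element of $\mathcal C\cap\mathcal F(\hat a,m)$ of least norm, and set $\hat f=0$ if there is no such $u$. This estimator does not use $a$, $M$ or the zeros of $G$.

**Theorem 2.** *Let Assumption (G) hold and fix $a,M>0$. Then, as $\epsilon\to0$,*

$$
\log R_\epsilon=\log\epsilon+2\Lambda_m+o(m),\qquad \sup_{f\in\mathcal F(a,M)}\mathbb E\|\hat f-f\|_2^2\le Cm^4R_\epsilon .
$$

The worst case over kernels is described by

$$
\vartheta(a)=\begin{cases}\tanh^2(a/2),&a\le a_*,\\ 1-c_*/a,&a\ge a_*.\end{cases}
$$

**Corollary 2.** *For every kernel satisfying (G), $R_\epsilon\le\epsilon^{\vartheta(a)+o(1)}$, with equality under (Z1). One has $R_\epsilon=\epsilon^{1+o(1)}$ if and only if (Z0) holds. Moreover, for every $0<\kappa<\vartheta(a)$ there is $C=C(g,T,a,\kappa)$ such that*

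$$
\|f\|_2\le C\,\|g*f\|_2^{\,\kappa},\qquad f\in\mathcal F(a,1). \tag{5.2}
$$

*Under (Z1), inequality (5.2) fails for every $\kappa>\vartheta(a)$.*

**Remark 2 (The choice of the class).** On Sobolev, Hölder or non-quasianalytic Gevrey balls, no rate in $L^2(0,T)$ is valid for all kernels. Such a ball contains functions $f_j\neq0$ supported in $[T-t_j,T]$ with $t_j\downarrow0$, and $\|Qf_j\|_2\le\|f_j\|_2\int_0^{t_j}|g|$. Given any $\epsilon_j\downarrow0$, a positive kernel that is flat enough at the origin makes $\|Qf_j\|_2\le\sqrt{\epsilon_j}$. The minimax risk at level $\epsilon_j$ is then at least $c\|f_j\|_2^2$.

## 6 Observational model

Suppose now that the data are

$$
y_j=(Qf)(x_j)+\xi_j,\qquad j=1,\dots,n, \tag{6.1}
$$

where $0=x_0<x_1<\dots<x_n=T$ and the $\xi_j$ are independent $N(0,\sigma^2)$ variables with fixed $\sigma>0$. In the construction of $\hat f$, take $\epsilon=1/n$ and replace $y$ by the step function equal to $y_j$ on $(x_{j-1},x_j]$.

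**Theorem 3.** *Let Assumption (G) hold, and let $n(x_j-x_{j-1})$ be bounded away from zero and infinity. Then the statements on the risk in Theorem 2 and Corollary 2 hold in model (6.1) with $\epsilon=1/n$.*

## 7 Applications to particular kernels

### 7.1 Kernels with subexponential contraction

Suppose that $g(t)\sim ct^{\nu-1}$ as $t\to0$, with $c\ne0$ and $\nu>0$. Then $s^\nu G(s)$ has a nonzero limit as $s\to\infty$ in each sector, so (Z0) holds. This covers the kernels of [2, 7], without their conditions on smoothness and zeros.

The Laplace transform of an infinitely divisible law on $[0,\infty)$ has no zeros in $\mathbb C_+$. Hence (Z0) also holds for the inverse Gaussian density, the lognormal density [15], and the sideways heat kernel $(4\pi t^3)^{-1/2}e^{-1/(4t)}$. All derivatives of these kernels vanish at the origin. Nevertheless, $R_\epsilon=\epsilon^{1+o(1)}$ on the whole interval $[0,T]$.

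### 7.2 Kernels with maximal contraction

Let $g(t)=t^{-1/2}\cos(1/t)$. Taking $z=\pm i$ in the formula $\int_0^\infty t^{-1/2}e^{-z/t-st}dt=\sqrt{\pi/s}\,e^{-2\sqrt{zs}}$ gives

$$
G(s)=\sqrt{\pi/s}\ e^{-\sqrt{2s}}\cos\sqrt{2s}.
$$

Along vertical lines, $|G|$ decays only like $|s|^{-1/2}$. However, the zeros $s_j=\pi^2(j+1/2)^2/2$ satisfy (Z1). So this kernel attains the bounds in Corollaries 1 and 2.

Positivity of the kernel does not improve these bounds. Let $X=\sum_{j\ge J}j^{-2}B_j$, where the $B_j\in\{0,1\}$ are independent and $\mathbb P(B_j=0)=(1+e^j)^{-1}$. Let $g$ be the density of the sum of $X$ and an independent standard exponential variable. Since $\mathbb P(X<t)>0$ for every $t>0$, Assumption (G) holds, and

$$
G(s)=\frac1{1+s}\prod_{j\ge J}\frac{1+e^{\,j-s/j^2}}{1+e^j}.
$$

The zeros $s_j=j^3+i\pi j^2$ satisfy (Z1). As $J\to\infty$, these extremal densities converge in $L^1$ to $e^{-t}$, the kernel used in the simulations of [13].

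## 8 Discussion

For the gamma dictionary and for analytic signals, the exponent of ill-posedness of (1.1) depends only on the zeros of $G$ in sectors around the positive axis. Theorems 1 and 2 give this exponent for each kernel, and Corollaries 1 and 2 give its extreme values.

The results are exact on the exponential scale only. The remainders depend on $g$ and $T$. They cannot be uniform in $g$, since kernels satisfying (G) can be arbitrarily close to a kernel that vanishes near the origin. For regular kernels, the polynomial bounds of [2, 7] are finer and apply to functions of finite smoothness. Finally, Theorem 1 compares $\mathbf A$ with $\mathbf\Phi$. It does not address the compatibility condition on $\mathbf\Phi$ itself, which the Lasso of [13] needs for its fast rate.

## 9 Proofs

A unitary change of scale replaces $g(t)$ by $(T/2)g(Tt/2)$, so we take $T=2$. Polynomials may have complex coefficients. Since $Q$ is real, this does not change its singular values. In Lemmas 1–3, $m$ is a large real parameter.

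We use the inequalities of V. Markov, Nikolskii and Chebyshev (see [5]). If $\deg P\le k$, $I$ is an interval and $t\in\mathbb R$, then

$$
\|D^jP\|_\infty\le\frac{k^{2j}}{j!}\|P\|_\infty,\qquad \|P\|_\infty\le(k+1)\|P\|_2, \tag{9.1}
$$

$$
|P(t)|\le\exp\Big\{2k\sqrt{\operatorname{dist}(t,I)/|I|}\Big\}\,\sup_I|P|. \tag{9.2}
$$

The function $\rho$ is continuous and homogeneous of degree one in $(k,s)$.

**Lemma 1.** *Fix $0<\alpha<\beta$, $H>0$ and $d>0$. For large $m$ there is a rectangle*

$$
\mathcal R=\{\sigma_-\le\operatorname{Re}s\le\sigma_+,\ -h_-\le\operatorname{Im}s\le h_+\},
$$

*with $\sigma_-/m\in[\alpha/2,\alpha]$, $\sigma_+/m\in[\beta,2\beta]$ and $h_\pm/m\in[H,2H]$, which contains $o(m)$ zeros of $G$. It can be divided into $O(1)$ rectangular cells of diameter at most $dm$ so that, on the boundary of each cell,*

$$
|G(s)|\ge e^{-o(m)},\qquad |\Pi(s)|\ge e^{-o(m)}.
$$

*The second bound is uniform over products $\Pi(s)=\prod_j\big((s-s_j)/m\big)$ taken over subcollections of the zeros in $\mathcal R$.*

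**Proof of Lemma 1.** The function $G_0(z)=G(\sigma_0+z)/C_g$ is bounded by one in $\mathbb C_+$. We first show that

$$
\max_{|z-m|\le m/2}|G_0(z)|\ge e^{-o(m)}. \tag{9.3}
$$

Otherwise, for some $c>0$, this maximum is at most $e^{-cm}$ along a sequence $m\to\infty$. The function

$$
\log|G_0(z)|+\frac{cm}{\log5}\,\log\Big|\frac{z+m}{z-m}\Big|
$$

is subharmonic and bounded above in $\mathbb C_+\setminus\{|z-m|\le m/2\}$, and it is nonpositive on the boundary. Hence it is nonpositive inside. Letting $m\to\infty$ with $z$ fixed gives $|G_0(z)|\le e^{-c'\operatorname{Re}z}$, where $c'=2c/\log5$. Thus $e^{c'z}G_0(z)/(1+z)$ lies in $H^2(\mathbb C_+)$. By the Paley–Wiener theorem, $g=0$ almost everywhere on $(0,c')$, which contradicts (G).

Now let $K_0$ be the union of $[\alpha/2,2\beta]\times[-2H,2H]$ and $\{|\zeta-1|\le2/3\}$. Choose concentric open discs with $K_0\subset\Omega'\Subset\Omega\Subset\mathbb C_+$. For large $m$, the function $u(\zeta)=G(m\zeta)/C_g$ is bounded by one in $\Omega$. By (9.3), $|u(\zeta^*)|\ge e^{-o(m)}$ at some point $\zeta^*\in K_0$.

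Let $\zeta_1,\dots,\zeta_N$ be the zeros of $u$ in $\Omega'$. Write $u$ as the product of the corresponding Blaschke factors of $\Omega$ and a function $u_1$ with $|u_1|\le1$. At $\zeta^*$, each factor is bounded by a fixed constant smaller than one, so $N=o(m)$. Harnack's inequality for $-\log|u_1|$ in $\Omega'$ gives $|u_1|\ge e^{-o(m)}$ on $K_0$. Therefore

$$
|u(\zeta)|\ge e^{-o(m)}\prod_{j\le N}|\zeta-\zeta_j|,\qquad\zeta\in K_0 .
$$

On any interval $I$, a monic polynomial of degree $N$ attains a modulus of at least $(|I|/4)^N$. Apply this to $\prod(x-\operatorname{Re}\zeta_j)$ and $\prod(x-\operatorname{Im}\zeta_j)$. It follows that every vertical or horizontal strip of fixed width contains a line on which $\prod|\zeta-\zeta_j|\ge e^{-o(m)}$. Finitely many such lines form the required grid. Removing factors from the product decreases it by a factor of at most $C^N=e^{o(m)}$. ∎

Call polynomials $W(s)=\sum_{j\le N}w_j(s/m)^j$, depending on $m$, *moderate* if $N=o(m)$ and $\sum|w_j|\le e^{o(m)}$. For such polynomials and fixed $B$,

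$$
|W(s)|\le e^{o(1)(m+|s|)},\qquad \|W(D)P\|_\infty\le e^{o(m)}\|P\|_\infty\quad\text{if }\deg P\le Bm. \tag{9.4}
$$

The second bound follows from (9.1), because $\max_{j\le N}(B^2m)^j/j!=e^{o(m)}$.

The products $\Pi$ of Lemma 1 are moderate. So is

$$
\Pi[w,s]=\frac{\Pi(w)-\Pi(s)}{w-s}
$$

as a polynomial in $s$, uniformly in $w\in\mathcal R$. For a contour surrounding each zero of $\Pi$ once, Hermite's interpolation formula gives

$$
\frac1{2\pi i}\oint\Big(\frac wm\Big)^j\,\frac{\Pi[w,s]}{\Pi(w)}\,dw=\Big(\frac sm\Big)^j,\qquad0\le j<\deg\Pi. \tag{9.5}
$$

**Lemma 2.** *Let $d_k(s)=\min_{P\in\mathcal P_k}\|e_s-P\|_\infty$. Fix $B>0$ and a compact set $K\subset\mathbb C_+$. The following statements hold uniformly in $s\in mK$ and in integers $0\le k\le Bm$.*

*(a) $d_k(s)=e^{-\rho(k,s)+o(m)}$.*

*(b) The norm of $(s-D)^{-1}$ on $(\mathcal P_k,\|\cdot\|_\infty)$ is at most $4/d_k(s)$.*

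*(c) Let $m$ be an integer and $N=o(m)$. The Chebyshev partial sum $S_s\in\mathcal P_m$ of $e_s$ satisfies $m^{-j}\|D^j(e_s-S_s)\|_\infty\le e^{-\rho(m,s)+o(m)}$ for $0\le j\le N$.*

**Proof of Lemma 2.** In terms of the modified Bessel functions $I_k$ and the Chebyshev polynomials $T_k$,

$$
e_s(t)=e^{-s}I_0(s)+2\sum_{k\ge1}e^{-s}I_k(s)\,T_k(t-1).
$$

The Debye expansion [12, formula 10.41.3 and §10.41(iii)] states that

$$
|e^{-s}I_k(s)|=(1+o(1))\,(2\pi)^{-1/2}|k^2+s^2|^{-1/4}e^{-\rho(k,s)}
$$

as $k\to\infty$, uniformly in $s$ in any sector $|\arg s|\le\phi<\pi/2$.

Fix $\kappa>0$. For $k\ge\kappa m$ and $s\in mK$, we have $\partial_k\rho=\operatorname{Re}\operatorname{arsinh}(k/s)\ge c>0$. Orthogonality of $T_k$ to $\mathcal P_k$ and summation of a geometric series give

$$
|e^{-s}I_k(s)|\le d_k(s)\le2\sum_{l\ge k}|e^{-s}I_l(s)|\le Ce^{-\rho(k,s)}.
$$

This proves (a) for $k\ge\kappa m$. For smaller $k$, use $d_{\lceil\kappa m\rceil}\le d_k\le1$ and the fact that $\rho(\kappa,\cdot)\to0$ uniformly on $K$ as $\kappa\to0$.

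For (c), differentiate the tail of the series term by term. For $k\ge m$ and $j\le N$, inequality (9.1) gives

$$
m^{-j}\|D^jT_k(\cdot-1)\|_\infty\le\frac{m^j}{j!}\,e^{2N(k-m)/m}.
$$

The series is therefore still dominated by a geometric one, and (c) follows.

For (b), let $(s-D)u=v$ with $u\in\mathcal P_k$. Then

$$
u(t)=u(2)e_s(t)+\int_t^2e^{s(t-x)}v(x)\,dx .
$$

The integral is bounded by $2\|v\|_\infty$. Hence $|u(2)|\,d_k(s)\le2\|v\|_\infty$, and $\|u\|_\infty\le4\|v\|_\infty/d_k(s)$. ∎

The next lemma is the main step. It shows that if a polynomial is strongly contracted, then a single zero of $G$ accounts for the contraction.

**Lemma 3.** *Fix $B\ge1$ and $0<\delta<1$. There is a compact set $K\subset\mathbb C_+$ such that the following holds for all large $m$. Let $P$ be any polynomial with*

$$
\deg P\le Bm,\qquad\|P\|_\infty\le e^{Bm},\qquad\|QP\|_2\le1,
$$

*and put $\tilde q(s)=\int_0^2e^{-st}(QP)(t)\,dt$. Then either $\|P\|_\infty\le e^{8\delta m}$, or $\tilde q/G$ has a pole $s_0\in mK$ such that, for all integers $0\le k\le Bm$,*

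$$
\|P\|_\infty\le e^{8\delta m}\min\Big\{e^{2\operatorname{Re}s_0},\ (1+\Delta_k)\,e^{\rho(k,s_0)}\Big\}, \tag{9.6}
$$

*where $\Delta_k=\min_{u\in\mathcal P_k}\|P-u\|_\infty$.*

**Proof of Lemma 3.** *Step 1: constants.* Choose $\theta\in(0,1/2)$ with $2B\sqrt\theta\le\delta$, and put $\beta=B/\theta$. Choose $L$ so large that

$$
4\beta^2/L\le\delta,\qquad 2B^{4/3}L^{-1/3}\le\delta,\qquad Lt^2/16\ge B+B\sqrt{2|t|}\ \text{ for }|t|\ge\theta .
$$

Then choose $H$ with $H^2/(2L)\ge B+4\beta+2$, and let $K=[\delta/2,2\beta]\times[-2H,2H]$.

Apply Lemma 1 with $\alpha=\delta$. Take $d$ so small that $2\operatorname{Re}s$ and $\rho(k,s)$, for $k\le Bm$, vary by at most $\delta m$ over each cell. Let $\Pi$ be the product over all zeros of $G$ in $\mathcal R$. None of these choices depends on $P$.

*Step 2: smoothing.* The Gaussian density $\gamma(t)=\sqrt{Lm/(4\pi)}\,e^{-Lmt^2/4}$ has two-sided Laplace transform $E(s)=e^{s^2/(Lm)}$. Let $P_*=E(D)P$, which is the convolution of $\gamma$ and $P$ on the real line. Put $X=B^{4/3}L^{-1/3}m$. By (9.1), on polynomials of degree at most $Bm$,

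$$
\|E(D)^{\pm1}\|\le\sum_{j\ge0}\frac{X^{3j}}{j!\,(2j)!}\le e^{2X}\le e^{\delta m}. \tag{9.7}
$$

*Step 3: a contour formula.* We claim that, for moderate $W$ and $x\in[\theta,2-\theta]$,

$$
W(D)P_*(x)=\frac1{2\pi i}\oint_{\partial\mathcal R}W(s)E(s)\frac{\tilde q(s)}{G(s)}e^{sx}ds+O\big(e^{3\delta m+o(m)}\big). \tag{9.8}
$$

The left side equals $\int_{\mathbb R}\gamma_W(x-t)P(t)\,dt$, where $\gamma_W=W(D)\gamma$. Cauchy's estimate on the circle of radius $|t|/4$ about $t$ gives

$$
|\gamma_W(t)|\le e^{o(m)}e^{-Lmt^2/8},\qquad|t|\ge\theta .
$$

By (9.2), $|P(x-t)|\le\exp\{Bm+Bm\sqrt{2|t|}\}$. The last condition on $L$ therefore shows that the values of $P$ outside $[0,2]$ contribute $O(1)$. With $F(s)=\int_0^2e^{-st}P(t)\,dt$, Fourier inversion yields

$$
W(D)P_*(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma_+}W(s)E(s)F(s)e^{sx}ds+O(1).
$$

In the strip $0\le\operatorname{Re}s\le2\beta m$ we have

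$$
|F(s)|\le2e^{Bm},\qquad|\tilde q(s)|\le\sqrt2,\qquad|E(s)|\le\exp\{\delta m-(\operatorname{Im}s)^2/(Lm)\}.
$$

If in addition $|\operatorname{Im}s|\ge Hm$, then (9.4) and the choice of $H$ give

$$
|W(s)E(s)e^{sx}|\le\exp\{-Bm-(\operatorname{Im}s)^2/(4Lm)\}. \tag{9.9}
$$

So the line of integration can be cut down to the right side of $\mathcal R$, at a cost $O(1)$.

The difference $GF-\tilde q$ is the Laplace transform of the restriction of $g*(P\mathbf 1_{[0,2]})$ to $(2,\infty)$. Hence $|GF-\tilde q|\le Ce^{Bm-2\operatorname{Re}s}$. On the right side of $\mathcal R$, Lemma 1 then gives

$$
|F-\tilde q/G|\,|e^{sx}|\le e^{Bm-\theta\sigma_++o(m)}\le e^{o(m)}.
$$

Thus replacing $F$ by $\tilde q/G$ costs at most $e^{\delta m+o(m)}$.

It remains to add the other three sides of $\mathcal R$, on which $|\tilde q/G|\le e^{o(m)}$. The horizontal sides contribute $O(1)$ by (9.9). On the left side $|e^{sx}|\le e^{2\delta m}$, so it contributes at most $e^{3\delta m+o(m)}$. This proves (9.8).

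By (9.2), passing from $[\theta,2-\theta]$ to $[0,2]$ costs a factor of at most $e^{\delta m}$. Therefore

$$
\|W(D)P_*\|_\infty\le e^{5\delta m}\quad\text{if }W\tilde q/G\text{ has no poles in }\mathcal R. \tag{9.10}
$$

This always applies to $W=\Pi$. If $\mathcal R$ contains no zeros, then $\Pi=1$, and (9.7) gives the first alternative of the lemma. Assume from now on that $\deg\Pi\ge1$.

*Step 4: isolating one cell.* For each cell $\mathcal K$, define the moderate polynomial

$$
W_{\mathcal K}(s)=\frac1{2\pi i}\oint_{\partial\mathcal K}\frac{\Pi[w,s]}{\Pi(w)}\,dw .
$$

For $s\notin\mathcal K$,

$$
W_{\mathcal K}(s)=-\frac{\Pi(s)}{2\pi i}\oint_{\partial\mathcal K}\frac{dw}{(w-s)\Pi(w)},
$$

so $W_{\mathcal K}/G$ has no poles in $\mathcal R\setminus\mathcal K$. By (9.5), $\sum_{\mathcal K}W_{\mathcal K}=1$. There are $O(1)$ cells, so by (9.7) one of them satisfies

$$
\|P\|_\infty\le Ce^{\delta m}\|W_{\mathcal K}(D)P_*\|_\infty . \tag{9.11}
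$$

If $\tilde q/G$ has no pole in this cell, (9.10) gives the first alternative. Otherwise, let $s_0\in\mathcal K$ be a pole. Take $W=W_{\mathcal K}$ in (9.8) and shrink the contour to $\partial\mathcal K$. There the integrand is at most $e^{2\operatorname{Re}s_0+2\delta m+o(m)}$. By (9.2) and (9.11),

$$
\|P\|_\infty\le e^{2\operatorname{Re}s_0+5\delta m+o(m)},
$$

which gives the first bound in (9.6).

*Step 5: the second bound for the same cell.* Let $P_k\in\mathcal P_k$ attain $\Delta_k$, and put $u=E(D)P_k\in\mathcal P_k$. By (9.7), (9.4) and (9.10),

$$
\|P_*-u\|_\infty\le e^{\delta m}\Delta_k,\qquad\|\Pi(D)u\|_\infty\le e^{5\delta m}(1+\Delta_k).
$$

Since $D$ is nilpotent on $\mathcal P_k$, the function $w\mapsto(w-D)^{-1}u$ is holomorphic in $\mathbb C_+$. Hence

$$
W_{\mathcal K}(D)u=-\frac1{2\pi i}\oint_{\partial\mathcal K}\frac{(w-D)^{-1}\Pi(D)u}{\Pi(w)}\,dw .
$$

By Lemma 1 and Lemma 2(a),(b), the norm of the right side is at most $(1+\Delta_k)e^{\rho(k,s_0)+6\delta m+o(m)}$. Also, $\|W_{\mathcal K}(D)(P_*-u)\|_\infty\le e^{\delta m+o(m)}\Delta_k$. Substitution in (9.11) gives the second bound in (9.6). ∎

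**Proof of Theorem 1.** *Reduction to polynomials.* Let $(Vu)(x)=\int_0^xu$ and $U=\prod_{j\le p}(I+b_jV)$. The operator $U$ commutes with $Q$. Since $\operatorname{Re}\langle Vu,u\rangle=\frac12|\int_0^2u|^2\ge0$, we have $\|Uu\|_2\ge\|u\|_2$. Since $\|V^k\|\le2^k/k!$,

$$
\|U\|\le\sum_{k\geq 0}\frac{(2\sum_jb_j)^k}{(k!)^2}\le\exp\Big\{2\sqrt{2\textstyle\sum_jb_j}\Big\}=e^{o(p)}.
$$

By (D), $\mathcal L$ is the null space of $\prod_j(D+b_j)=D^pU$. So $U$ maps $\mathcal L$ onto $\mathcal P_p$, and it changes every ratio $\|Qu\|_2/\|u\|_2$ by a factor between $\|U\|^{-1}$ and $\|U\|$. By the Courant–Fischer principle, we may take $\mathcal L=\mathcal P_p$.

Fix $0<\delta<1/100$ and take $m=p$. Number the points of $\mathcal Z$ so that $\Gamma_p(s_r)=\Gamma_{p,r}$. All estimates below are uniform in $r$.

*Lower bound for $\lambda_r$.* Consider the polynomials $P\in\mathcal P_p$ for which $\tilde q$ vanishes, with multiplicities, at $s_1,\dots,s_{r-1}$ (or on all of $\mathcal Z$, if it has fewer points). They form a subspace of codimension at most $r-1$. For such $P$, every pole $s_0\in pK$ of $\tilde q/G$ satisfies $\Gamma_p(s_0)\le\Gamma_{p,r}$.

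Normalize $P\ne0$ by $\max\{\|QP\|_2,\ e^{-p}\|P\|_\infty\}=1$. Lemma 3 with $B=1$ and $k=p$, together with (3.4), gives

$$
\|P\|_\infty\le e^{\Gamma_{p,r}+8\delta p}<e^p .
$$

Hence $\|QP\|_2=1$. The Courant–Fischer principle yields $\lambda_r\ge\frac12e^{-2\Gamma_{p,r}-16\delta p}$.

*Upper bound for $\lambda_r$.* If $\Gamma_{p,r}\le3\delta p$, the bound $\lambda_r\le\|Q\|^2$ suffices. Otherwise, (3.3) shows that $s_1,\dots,s_r$ lie in the rectangle of Lemma 1 with $\alpha=\delta$ and $\beta=H=1/\delta$. In particular, $r=o(p)$.

Let $\Pi$ be the product over $s_1,\dots,s_r$. The integrals below are taken over the boundaries of the cells that contain these points. For small $d$, on these boundaries,

$$
\min\{2\operatorname{Re}w,\ \rho(p,w)\}\ge\Gamma_{p,r}-\delta p\ge2\delta p .
$$

For $v=(v_0,\dots,v_{r-1})\in\mathbb C^r$, let $h_v(w)$ be obtained from $\Pi[w,s]$ by replacing each power $(s/p)^j$ with $v_j$. Define

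$$
u_v=\frac1{2\pi i}\oint e_w\frac{h_v(w)}{\Pi(w)}\,dw,\qquad P_v=\frac1{2\pi i}\oint S_w\frac{h_v(w)}{\Pi(w)}\,dw\in\mathcal P_p .
$$

Both are linear in $v$. Suppose that $\max_j|v_j|=1$, so that $|h_v/\Pi|\le e^{o(p)}$ on the contour. By (9.5), $p^{-j}D^ju_v(2)=v_j$. By Lemma 2(c),

$$
p^{-j}\|D^j(u_v-P_v)\|_\infty\le e^{-\Gamma_{p,r}+\delta p+o(p)}\le\tfrac12,\qquad j<r . \tag{9.12}
$$

So $p^{-j}|D^jP_v(2)|\ge1/2$ for some $j<r$, and (9.1) gives $\|P_v\|_2\ge e^{-o(p)}$. In particular, the polynomials $P_v$ form a space of dimension $r$.

The function $G/\Pi$ is holomorphic in $\mathcal R$. Therefore (3.1) gives

$$
Qu_v=-\frac1{2\pi i}\oint\chi_w\frac{h_v(w)}{\Pi(w)}\,dw .
$$

Combining this with (9.12) for $j=0$, we obtain $\|QP_v\|_2\le e^{-\Gamma_{p,r}+\delta p+o(p)}\|P_v\|_2$. Hence $\lambda_r\le e^{-2\Gamma_{p,r}+2\delta p+o(p)}$. Since $\delta$ is arbitrary, the theorem follows. ∎

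**Proof of Corollary 1.** Part (a) follows from Theorem 1 and (3.4), since $2c_*=1.7909\ldots<\log6=1.7917\ldots$

Under (Z1), for each $\xi>0$ and all large $p$ one can choose a zero $s$ so that $s/p\to\xi$. Taking $\xi=c_*/2$ gives (b).

By (3.3), all zeros with $\Gamma_p(s)\ge\delta p$ lie in $pK$, where the compact set $K\subset\mathbb C_+$ depends only on $\delta$. Lemma 1 shows that there are $o(p)$ of them, which proves (d). Under (Z0) there are none for large $p$, so $\lambda_1^{1/p}\to1$. If (Z0) fails, take zeros $s_j\to\infty$ in a sector and put $p_j=\lceil|s_j|\rceil$. Then $\Gamma_{p_j}(s_j)\ge cp_j$, so $\lambda_1^{1/p}$ does not tend to one. ∎

**Proof of Theorem 2.** Define

$$
\omega=\sup\{\|f\|_2:\ f\in\mathcal F(a,1),\ \|Qf\|_2\le e^{-m}\}.
$$

A multiple of $\ell_0$ shows that $\omega\ge ce^{-m}$. We first prove that

$$
\log\omega=-m+\Lambda_m+o(m). \tag{9.13}
$$

Put $k_1=\lfloor m/a\rfloor$, and write $f_k$ for the orthogonal projection of $f$ on $\mathcal P_k$. When $s/m$ lies in a compact subset of $\mathbb C_+$, restricting $k$ in (5.1) to integers changes $\Lambda_m(s)$ by $O(1)$.

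Let $f$ be admissible in the definition of $\omega$. Then $\|f-f_k\|_2\le Ce^{-ak}$ and $\|f-f_k\|_\infty\le C(k+1)e^{-ak}$. For a small constant $c>0$, the polynomial $P=ce^mf_{k_1}$ satisfies the conditions of Lemma 3 with $B=\max(1,1/a)$. Moreover, $1+\Delta_k\le Cme^{m-ak}$ for $k\le k_1$. Hence $\|P\|_\infty\le e^{\Lambda_m+8\delta m+o(m)}$, which proves the upper bound in (9.13).

For the lower bound we may assume that $\Lambda_m\ge\delta m$. Let $s\in\mathcal Z$ attain $\Lambda_m$. Since $\Lambda_m\le\min\{2\operatorname{Re}s,\rho(m/a,s)\}$, inequality (3.3) places $s/m$ in a fixed compact subset of $\mathbb C_+$. Let $f$ be the projection of $e^{\Lambda_m-m-\delta m}e_s$ on $\mathcal P_{k_1}$. We have $|\langle e_s,\ell_k\rangle|\le\sqrt2\,d_k(s)$. So Lemma 2(a), (5.1) and (3.1) give, for large $m$,

$$
|\langle f,\ell_k\rangle|\le e^{-ak},\qquad\|Qf\|_2\le Ce^{\Lambda_m-m-\delta m}\big(e^{-2\operatorname{Re}s}+d_{k_1}(s)\big)\le e^{-m}.
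$$

Also, $\|e_s\|_2\ge cm^{-1/2}$ and $d_{k_1}(s)\le e^{-\delta m/2}$. Thus $\|f\|_2\ge e^{\Lambda_m-m-2\delta m}$. Taking the real or the imaginary part of $f$ completes the proof of (9.13).

It remains to compare the risks with $\omega^2$. Let $h$ be admissible with $\|h\|_2\ge\omega/2$. The Kullback–Leibler divergence between the signals $0$ and $\min(M,1)h$ is at most $1/2$. The two-point bound gives $R_\epsilon\ge c\,\omega^2$.

Now let $f\in\mathcal F(a,M)$, and let $\eta_p$ be the projection of $\eta$ on $Q\mathcal P_p$. The event $\|\eta_p\|_2\le m^2/2$ has probability at least $1-e^{-cm^4}$. On this event $f_p\in\mathcal C\cap\mathcal F(a,m)$ for large $m$, because $\|f-f_p\|_2\le Ce^{-am^2}$. Hence $\hat a\ge a$, and $(\hat f-f_p)/(2m^2)$ is admissible in the definition of $\omega$. So $\|\hat f-f_p\|_2\le2m^2\omega$.

Outside this event we use $\|\hat f\|_2\le m\sqrt p$. Since $\omega\ge ce^{-m}$, it follows that

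$$
c\,\omega^2\le R_\epsilon\le\sup_{f\in\mathcal F(a,M)}\mathbb E\|\hat f-f\|_2^2\le Cm^4\omega^2 .
$$

Together with (9.13), this proves the theorem. ∎

**Proof of Corollary 2.** We show that $\max_{s\in\mathbb C_+}\Lambda_m(s)=(1-\vartheta(a))\,m$. By homogeneity and (3.3), it suffices to take $m=1$ and $s=\xi>0$.

The function $k\mapsto1-ak+\rho(k,\xi)$ is convex, with a stationary point at $k=\xi\sinh a$. Its minimum over $[0,1/a]$ equals

$$
1-\xi(\cosh a-1)\quad\text{if }\xi\sinh a\le1/a,\qquad\qquad\rho(1/a,\xi)\quad\text{otherwise}.
$$

This minimum decreases in $\xi$, so $\Lambda_1(\xi)$ is largest at the point where the minimum equals $2\xi$.

- If $a\le a_*$, this point is $\xi=1/(1+\cosh a)$. Indeed, then $\xi\sinh a=\tanh(a/2)\le1/a$, and $2\xi=1-\tanh^2(a/2)$.
- If $a\ge a_*$, it is $\xi=1/(a\sinh a_*)$. Indeed, then $\xi\sinh a\ge1/a$, and $\rho(1/a,\xi)=2\xi=c_*/a$ by Section 3.

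Under (Z1), this maximum is approached along zeros of $G$. The statements on $R_\epsilon$, including the criterion (Z0), now follow from Theorem 2 as in the proof of Corollary 1.

Inequality (5.2) follows from (9.13) with $e^{-m}=\|Qf\|_2$ when $\|Qf\|_2$ is small, and from boundedness of $\mathcal F(a,1)$ otherwise. Under (Z1), we have $\omega=e^{-\vartheta(a)m+o(m)}$, which excludes every $\kappa>\vartheta(a)$. ∎

**Proof of Theorem 3.** Let a bar denote the step function built from values at the design points. For $f\in\mathcal F(a,M)$, the function $q=Qf$ is absolutely continuous, and $q'=f(0)g+g*f'$ is bounded in $L^1(0,T)$ uniformly in $f$. Hence

$$
\|\bar q-q\|_2^2\le\max_j(x_j-x_{j-1})\,\|q'\|_1^2\le C/n. \tag{9.14}
$$

For every $v$ of unit norm, $\operatorname{Var}\langle\bar\xi,v\rangle\le\sigma^2\max_j(x_j-x_{j-1})\le C/n$. So the projection of $\bar y-q$ on $Q\mathcal P_p$ has norm at most $m^2\sqrt\epsilon/2$ with probability at least $1-e^{-cm^4}$. The upper bound $Cm^4\omega^2$ follows as in Theorem 2.

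If $h$ is admissible in the definition of $\omega$, then (9.14) gives $\sum_j(Qh)(x_j)^2\le Cn\|\overline{Qh}\|_2^2\le C$. The two-point bound again yields a risk of at least $c\,\omega^2$. Formula (9.13) completes the proof. ∎
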